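# Entanglement length of finitely correlated states: a meaning for the stability parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral reconstruction of a finitely correlated state is stable when the smallest nonzero singular value $\eta$ of the correlation matrix between two adjacent blocks of $s$ sites is not too small. We ask how far entanglement can reach in such a state. The parameter $\eta$ puts no bound on the correlation length. We prove that it does bound the entanglement length: at fixed realization dimension, two half-chains separated by $(s/\eta)\,\mathrm{polylog}(1/\eta)$ sites are exactly separable. We assume no spectral gap, purity, ergodicity or quantum model of the memory, and the bound is independent of the site dimension. It is optimal up to the logarithms, already for matrix product states of bond dimension two. Translation invariance cannot be dropped: there are arbitrarily long finite chains, uniformly well conditioned at every cut, whose end sites are entangled.

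## 1 Introduction

A finitely correlated state (FCS) is a translation-invariant state of a spin chain in which all correlations across a cut pass through a finite-dimensional vector space, the memory [2]. Such a state can be computed from one finite marginal by linear algebra. Fanizza, Galke, Lumbreras, Rouzé and Winter [1] proved that this reconstruction tolerates statistical errors. Their guarantee depends on the memory dimension $m$, a block length $s$, and a lower bound $\eta$ on the nonzero singular values of the correlation matrix of two adjacent blocks. They leave the physical interpretation of $\eta$ open.

We approach it through the following question.

> *Over what distance can a state be entangled if its spectral reconstruction is well conditioned?*

The analogous question for correlations has a negative answer. A stationary chain of classical bits with flip probability $f\le 1/4$ has $m=2$, $s=1$ and $\eta=1/4$, while its correlation length diverges as $f\to0$. Tensoring with this chain makes the correlation length of any FCS arbitrarily large, at a constant cost in $m$ and $\eta$. So the usual route to separability, which is to wait until the two regions are almost uncorrelated, is unavailable.

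We establish three results.

- The entanglement length is at most $(s/\eta)\,\mathrm{polylog}(1/\eta)$, with constants depending only on $m$. Beyond that distance, all correlations are carried exactly by a classical variable with at most $m^2$ values.
- The entanglement length can be as large as $s/(6\eta)$, with $m=4$.
- No bound holds for the well-conditioned states on finite chains that are also treated in [1].

Thus $s/\eta$ is, up to logarithms, the largest range of entanglement compatible with the parameters of the reconstruction.

### 1.1 Background and related work

The closest result is due to Ferydouni, Jackson and Scalet [4], who show that every normal pure matrix product state has a finite entanglement length. Their proof uses the convergence of the powers of the transfer operator to a rank-one map, together with the separable ball of [10]. The resulting length grows as the spectral gap closes. Channels with an entanglement-breaking power, including non-primitive ones, are studied in [8, 9], and [8] bounds the required power through convergence rates. Our theorem covers every FCS, including those with no finite-dimensional quantum memory [3], and it is uniform over families whose gap closes.

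For Gibbs states on a chain, a finite entanglement length was proved in [5], and exact decompositions into states of bounded entanglement were obtained in [6, 7]. These works start from a local Hamiltonian, which we do not have.

The mechanism behind our bound resembles quantum Darwinism: information that is copied into many sites becomes classical. The general theorem of Brandão, Piani and Horodecki [11] gives approximate classicality, and our third result shows that an exact conclusion needs more than that. Our proof borrows the martingale method for repeated measurements [12, 13], the picture of metastable classical phases [14], splitting by a rank-one minorant [15], the second-moment proof of Khintchine's recurrence theorem, and a finiteness theorem for matrix algebras [16].

## 2 Results

### 2.1 Models for finitely correlated states

A *realization* of a translation-invariant state $\omega$ consists of a finite-dimensional real vector space $V$, a vector $e\in V$, a functional $\rho\in V^*$, and a linear map $\mathbb E$ from Hermitian one-site observables to $\mathrm{End}(V)$, such that

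$$\omega(X_1\otimes\cdots\otimes X_n)=\rho\,\mathbb E(X_1)\cdots\mathbb E(X_n)\,e .$$

The *transfer operator* $T=\mathbb E(\mathbb 1)$ is required to satisfy $Te=e$ and $\rho T=\rho$. We extend $\mathbb E$ linearly to Hermitian observables on several sites by $\mathbb E(X\otimes X')=\mathbb E(X)\mathbb E(X')$. A realization of minimal dimension is *regular*. The regular realization constructed in [1] is real, so nothing is lost by working over $\mathbb R$.

Let $\Omega_s$ be the matrix with entries $\omega(Y_i\otimes X_j)$, where $(Y_i)$ and $(X_j)$ are Hermitian Hilbert–Schmidt orthonormal bases for two adjacent blocks of $s$ sites.

**Definition 2.1** (after [1]). An FCS belongs to $\mathcal S(m,s,\eta)$ if its minimal dimension is at most $m$, the rank of $\Omega_s$ equals that dimension, and all nonzero singular values of $\Omega_s$ are at least $\eta$.

Every FCS belongs to some such class [1].

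**Definition 2.2.** The *entanglement length* $\ell(\omega)$ is the least $\ell\ge0$ such that every finite marginal of $\omega$ on $(-\infty,0]\cup[\ell+1,\infty)$ is separable between the two half-chains.

Call a closed convex cone $\mathcal K\subset V$ *admissible* if $e\in\mathcal K$, $\rho\ge0$ on $\mathcal K$, and $\mathbb E(X)\mathcal K\subset\mathcal K$ for every $X\ge0$ on any number of sites. The closure of $\{\mathbb E(X)e:X\ge0\}$ is always admissible. A *memory state* is a functional $x\in V^*$ with $x\ge0$ on $\mathcal K$ and $x(e)=1$. For $u\in V$ and $x\in V^*$, we write $ux$ for the map $v\mapsto x(v)u$.

### 2.2 Main theorems

The first theorem says that a power of the transfer operator is exactly of measure-and-prepare form.

**Theorem 2.3.** *For every $m$ there is a constant $C$ with the following property. Let $\omega\in\mathcal S(m,s,\eta)$, and fix a regular realization and an admissible cone $\mathcal K$. Then for some integer*

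$$\ell\le C\,\frac s\eta\Big(1+\log\frac1\eta\Big)^{C}$$

*we have $T^\ell=\sum_a u_ax_a$, where the sum has at most $m^2$ terms, $u_a\in\mathcal K$, and the $x_a$ are memory states.*

**Corollary 2.4.** *With $\ell$ as above:*

1. *The restriction of $\omega$ to two half-chains separated by $\ell$ sites is a mixture of at most $m^2$ product states. In particular, $\ell(\omega)\le\ell$.*
2. *The marginal on finite intervals $J_1<\dots<J_n$, separated by gaps of at least $\ell$ sites, has the form*
$$\sum_{a_0,\dots,a_n}\Pr(a_0,\dots,a_n)\ \omega^{(1)}_{a_0a_1}\otimes\cdots\otimes\omega^{(n)}_{a_{n-1}a_n}.$$
*Here $(a_j)$ is a Markov chain with at most $m^2$ values, and each $\omega^{(j)}_{ab}$ is a state on $J_j$.*

The dependence on $s$ and $\eta$ is optimal up to the logarithmic factor.

**Theorem 2.5.** *For every $s\ge1$ and $0<\eta\le1/6$, there is a matrix product state $\omega\in\mathcal S(4,s,\eta)$, with site dimension four and bond dimension two, such that $\ell(\omega)\ge s/(6\eta)$.*

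The learning guarantees of [1] extend to finite chains that are well conditioned at every cut. Theorem 2.3 does not.

**Theorem 2.6.** *There is $\eta_0>0$ such that, for every $N\ge3$, some state on $N$ sites of dimension five has the following properties.*

1. *Its operator Schmidt rank is five across every cut.*
2. *The correlation matrix of every pair of adjacent sites has five nonzero singular values, all at least $\eta_0$.*
3. *Its marginal on sites $1$ and $N$ is entangled.*

**Remark 2.7.** The squared singular values of $\Omega_s$ sum to the purity of the marginal on $2s$ sites. Hence the minimal dimension is at most $\eta^{-2}$, and $\ell(\omega)/s$ is bounded by a function of $\eta$ alone.

**Remark 2.8.** If a quantum realization is regular, we may take $\mathcal K$ to be the positive cone of its memory algebra. Theorem 2.3 then bounds the entanglement-breaking index of the transfer channel without reference to its gap.

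## 3 Mathematical tools and overview of proofs

### 3.1 Heuristic: the scale $s/\eta$

Suppose that a memory qubit couples to each block of $s$ sites with a small amplitude $h$. Its coherence then survives for about $h^{-2}$ blocks. A correlation between adjacent blocks involves one amplitude for writing and one for reading, so $\eta\approx h^2$. This suggests that whatever survives for much longer than $s/\eta$ sites is a classical label, which we call a phase.

### 3.2 From approximate to exact separability

When there are several phases, the powers of $T$ can lie arbitrarily close to the boundary of the separable cone. Transitions between phases may have arbitrarily small rates, and an error of fixed size can overwhelm them. The proof of Theorem 2.3 deals with this in four steps.

- **Finding the phases.** Two martingales, running in opposite directions along the chain, show that the memory is approximately classical at the scale $s/\eta$. This gives a measurement with at most $m$ outcomes. Each outcome acts on the memory almost as a positive rank-one projection $P_i$.
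- **Changing the norm.** We measure a map on $V$ by the cost of writing it in terms of the maps $\mathbb E(X)$. In this norm, an error along a rare transition is compared with the rate of that transition.
- **Recurrence.** By stationarity, if one phase can be reached from another at polynomial cost in $1/\eta$, the same holds in reverse. We deduce that the $P_i$ generate the whole algebra as a two-sided ideal, at polynomial cost.
- **Absorption.** A suitable power of $T$ is a separable map plus an error that is superpolynomially small in the new norm. The previous step lets the separable part absorb that error exactly.

## 4 Conclusions

The parameter that controls the stability of spectral reconstruction also controls the range of entanglement, although it does not control the range of correlations. For an individual state the implication goes one way only. A weakly correlated classical chain has a small $\eta$ and no entanglement.

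Two quantitative questions remain. We do not know whether the logarithmic factor in Theorem 2.3 can be removed. The constant $C$ given by our proof also grows rapidly with $m$, and we do not know whether a bound $s\cdot\mathrm{poly}(m/\eta)$ holds.

# Appendix

- Appendix A fixes conventions and records how $\eta$ enters.
- Appendix B constructs the phases.
- Appendix C introduces the second norm and proves the statement about ideals.
- Appendix D proves Theorem 2.3 and Corollary 2.4.
- Appendices E and F prove Theorems 2.5 and 2.6.

## A Preliminaries

### A.1 Notation

In Appendices A–D we fix $\omega\in\mathcal S(m,s,\eta)$, a regular realization, and an admissible cone $\mathcal K$. We may assume that $\dim V=m$. The symbols $C$, $\lesssim$ and $O(\cdot)$ involve constants that depend only on $m$ and may change from line to line. Since the class grows as $\eta$ decreases, we may assume that $\eta$ is below any given constant depending on $m$. Angle brackets denote probabilistic means.

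Vectors are ordered by $\mathcal K$. Functionals and maps are ordered by their values on $\mathcal K$. By regularity, every vector is of the form $\mathbb E(X)e$ and every functional is of the form $\rho\mathbb E(Y)$. The first fact makes $e$ an order unit, and the second gives $\mathcal K\cap-\mathcal K=\{0\}$. Hence

$$\|v\|=\min\{\lambda\ge0:-\lambda e\le v\le\lambda e\}$$

is a norm. We use the same symbol for the dual and operator norms. By John's theorem, $V$ and $V^*$ carry Euclidean norms $\|\cdot\|_2$ within a factor $\sqrt m$ of these norms.

We use the following standard facts about order-unit spaces.

- The norm $\|v\|$ is the maximum of $|x(v)|$ over memory states $x$.
- Every functional is a difference $\varphi^+-\varphi^-$ of positive ones with $\varphi^+(e)+\varphi^-(e)=\|\varphi\|$.
- A positive map $N$ has $\|N\|=\|Ne\|$.
- If $v_w\ge0$ and $\sum_wv_w\le e$, then $\|\sum_wc_wv_w\|\le\max_w|c_w|$.

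If $X$ is a Hermitian observable on $n$ sites with operator norm at most one, then

$$\pm\mathbb E(X)\le T^n,\qquad\|\mathbb E(X)\|\le1. \tag{A.1}$$

The second claim follows by applying the identity $2(e+\mathbb E(X)v)=\mathbb E(\mathbb 1+X)(e+v)+\mathbb E(\mathbb 1-X)(e-v)$ to $\pm v$.

### A.2 The stability parameter

The singular value decomposition of $\Omega_s$ gives Hermitian observables $X_\alpha,Y_\alpha$ on $s$ sites, for $1\le\alpha\le m$, such that $\rho\mathbb E(Y_\alpha)\mathbb E(X_\beta)e=\sigma_\alpha\delta_{\alpha\beta}$ with $\sigma_\alpha\ge\eta$. They have Hilbert–Schmidt norm one, hence operator norm at most one. Since $\dim V=m$, we obtain a resolution of the identity of $V$:

$$I=\sum_{\alpha=1}^m\sigma_\alpha^{-1}\,\mathbb E(X_\alpha)\,e\rho\,\mathbb E(Y_\alpha). \tag{A.2}$$

This is the only way in which $\eta$ enters. Applying (A.2) to $u\in\mathcal K$ and using (A.1) gives

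$$\|u\|\le (m/\eta)\,\rho(u). \tag{A.3}$$

### A.3 Separable maps

Let $\mathrm{Sep}$ be the cone of finite sums of maps $u\varphi$ with $u\ge0$ and $\varphi\ge0$. It is stable under composition with positive maps on either side. If $\pm u\le\bar u$ and $\pm\varphi\le\bar\varphi$, then

$$\bar u\bar\varphi+u\varphi=\tfrac12(\bar u+u)(\bar\varphi+\varphi)+\tfrac12(\bar u-u)(\bar\varphi-\varphi)\in\mathrm{Sep}. \tag{A.4}$$

## B Phases at the scale $s/\eta$

### B.1 Approximate classicality

**Lemma B.1.** *For $0<\varepsilon<1$ there is an integer $k_0$, with $s\le k_0\lesssim s/(\eta\varepsilon^2)$, such that the following holds for every $k\ge k_0$. There are a finite POVM $(M_w)$ on $k$ sites and memory states $x_w$ such that the maps $N_w=\mathbb E(M_w)$ satisfy*

$$\sum_w\|N_w-(N_we)x_w\|\le\varepsilon .$$

*Proof.* On $s$ sites, take the POVM $(M_a)$ with the $4m$ elements $(\mathbb 1\pm X_\alpha)/4m$ and $(\mathbb 1\pm Y_\alpha)/4m$. Put $N_a=\mathbb E(M_a)$, and let $N_w=N_{a_1}\cdots N_{a_j}$ for a word $w=a_1\dots a_j$. Each $\mathbb E(X_\alpha)$ and each $\mathbb E(Y_\alpha)$ is $2m$ times a difference of two maps $N_a$.

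Let $\varphi_1,\dots,\varphi_m$ be the coordinate functionals of an Auerbach basis of $V$. Then $\rho_0=\frac1m\sum_i(\varphi_i^++\varphi_i^-)$ is a memory state, and $\|u\|\le m\rho_0(u)$ for $u\in\mathcal K$. Define

$$p(w)=\rho_0N_we,\qquad q(w)=\rho N_we,$$

$$g_w=\frac{N_we}{p(w)},\qquad x_w=\frac{\rho_0N_w}{p(w)},\qquad y_w=\frac{\rho N_w}{q(w)}.$$

By the choice of $\rho_0$ and by (A.3), a denominator vanishes only if $N_w=0$. Such words contribute nothing below. The $x_w$ and $y_w$ are memory states, and $\|g_w\|\le m$.

Because $\sum_aN_ae=e$, the vectors $g_w$ form a martingale under $p$ when letters are added on the right. Because $\sum_a\rho N_a=\rho$, the functionals $y_w$ form a martingale under $q$ when letters are added on the left. Set

$$\Delta_w=N_w-(N_we)x_w,\qquad\Delta'_w=N_w-(N_we)y_w .$$

These maps are related to the martingale increments by

$$\Delta_wN_{w'}e=p(ww')(g_{ww'}-g_w),\qquad\rho N_a\Delta'_{w'}=q(aw')(y_{aw'}-y_{w'}).$$

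Introduce the mean sizes of the increments,

$$b(j,h)=\sum_{|w|=j,\ |w'|=h}\|\Delta_wN_{w'}e\|,\qquad b'(h)=\sum_{a,\ |w'|=h}\|\rho N_a\Delta'_{w'}\|.$$

Both martingales are bounded, and their increments are orthogonal for $\|\cdot\|_2$. By Jensen's inequality,

$$\sum_{j\ge0}b(j,h)^2\lesssim h,\qquad\sum_{h\ge0}b'(h)^2\lesssim1 .$$

Choose $0\le h\le1/\eta$ with $b'(h)^2\lesssim\eta$. Given an integer $J\ge1$, then choose $j<J$ with $b(j,1)^2+\eta\,b(j,h)^2\lesssim1/J$.

For $|w|=j$ and $|w'|=h$, write

$$\Delta_wN_{w'}=\Delta_w\,I\,\Delta'_{w'}+(\Delta_wN_{w'}e)y_{w'}$$

and substitute (A.2) for $I$. Summing over the words gives

$$\sum_{w,w'}\|\Delta_wN_{w'}\|\lesssim\eta^{-1}b(j,1)\,b'(h)+b(j,h)\lesssim(\eta J)^{-1/2}.$$

Since $x_wN_{w'}$ is a multiple of $x_{ww'}$, we have $\Delta_{ww'}=\Delta_wN_{w'}(I-e\,x_{ww'})$. Hence $\sum_{w,w'}\|\Delta_{ww'}\|\le\varepsilon$ for $J=\lceil C/(\eta\varepsilon^2)\rceil$.

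This proves the claim on $s(j+h)$ sites. Padding the POVM with identities on the right multiplies each $N_w$ and $x_w$ by a power of $T$, which cannot increase the error. ∎

### B.2 An almost idempotent power

**Lemma B.2.** *Let $B$ be a contraction on $V$, and let $0<\varepsilon<1$. There is an integer $1\le n\lesssim\varepsilon^{-C}$ with $\|B^{2n}-B^n\|\le\varepsilon$.*

*Proof.* Let $1/\gamma\ge2$ be an integer, and put $Q=\gamma^{-m}$ and $\Lambda=Q/\gamma^2$. The $m+1$ intervals

$$\big(\gamma Q^{-1}\Lambda^{-i},\ \gamma^{-1}\Lambda^{-i}\big],\qquad0\le i\le m,$$

are disjoint. Fix one that contains no number $-\log|z|$ with $z$ an eigenvalue of $B$. By Dirichlet's approximation theorem, there is $1\le q\le Q$ such that $z^{q\Lambda^i}$ has argument within $2\pi\gamma$ of zero for every nonzero eigenvalue $z$.

Every eigenvalue of $A=B^{q\Lambda^i}$ is then within $O(\gamma)$ of $0$ or of $1$. Put $c_j=\|A^m(A-I)^j\|$. The Cayley–Hamilton theorem gives $c_m\lesssim\gamma$. For every integer $L\ge1$,

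$$L(A-I)=A^L-I-(A-I)^2\sum_{l=0}^{L-2}(L-1-l)A^l .$$

Thus $c_j\lesssim1/L+Lc_{j+1}$ for $1\le j<m$. Optimizing $L$, as in the Landau–Kolmogorov inequality, gives $c_j\lesssim\sqrt{c_{j+1}}$. Therefore

$$\|A^{2m}-A^m\|\le mc_1\lesssim\gamma^{2^{-m}}.$$

Take $n=mq\Lambda^i$, with $1/\gamma$ a large enough multiple of $\lceil\varepsilon^{-2^m}\rceil$. ∎

### B.3 The phase measurement

**Proposition B.3.** *Let $0<\delta\le1/(4m)$. There are an integer $k$ with $s\le k\lesssim(s/\eta)\delta^{-C}$ and a POVM $M_1,\dots,M_r$ on $k$ sites, with $r\le m$, such that the following holds. Each $N_i=\mathbb E(M_i)$ has a simple eigenvalue $\mu_i\in[1-\delta,1]$ whose spectral projection satisfies*

$$P_i=u_i\varphi_i,\qquad\|N_i-P_i\|\le\delta,$$

*where $u_i\in\mathcal K$ and $\varphi_i$ is a memory state.*

*Proof.* Let $\beta$ be a small constant times $\delta$, and put $\varepsilon=\beta^{12}$. Apply Lemma B.2 to $T^{k_0}$. It gives a multiple $k'\lesssim(s/\eta)\varepsilon^{-C}$ of $k_0$ such that $U_0=T^{k'}$ satisfies $\|U_0^2-U_0\|\le\varepsilon$.

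Take the POVM of Lemma B.1 on $k'$ sites, and put

$$v_w=N_we,\qquad z_w=x_wU_0,\qquad S=\sum_wv_wz_w .$$

Then $\sum_wv_w=e$, the map $S$ is positive and fixes $e$, and

$$\sum_w\|N_wU_0-v_wz_w\|\le\varepsilon,\qquad\|z_wU_0-z_w\|\le\varepsilon,\qquad\|S^n-U_0\|\le3n\varepsilon\quad(n\ge1). \tag{B.1}$$

*Step 1: an auxiliary Markov chain hardly moves.* Consider the Markov chain $(\xi_n)$ on memory states that jumps from $x$ to $z_w$ with probability $x(v_w)$. Its mean square jump from $x$ is

$$\Gamma(x)=\sum_wx(v_w)\|z_w-x\|^2\le4 .$$

Start it at an arbitrary memory state $\xi_0$. For $n\ge1$, the conditional mean of $\xi_{n+1}$ is $\xi_nS=\xi_n+O(\varepsilon)$. Expanding the Euclidean square gives

$$\langle\Gamma(\xi_n)\rangle\lesssim\langle\|\xi_{n+1}\|_2^2\rangle-\langle\|\xi_n\|_2^2\rangle+C\varepsilon .$$

Let $g=\sum_w\Gamma(z_w)v_w$, so that $0\le g\le4e$. For $n\ge2$, (B.1) gives

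$$\langle\Gamma(\xi_n)\rangle=\xi_0S^{n-1}g=\xi_0U_0g+O(n\varepsilon).$$

Average over $2\le n\le1+\lceil\varepsilon^{-1/2}\rceil$. Since $\xi_0$ was arbitrary, we obtain $\|U_0g\|\lesssim\sqrt\varepsilon=\beta^6$.

Call $w$ *good* if $\Gamma(z_w)\le\beta^3$, and *bad* otherwise. Then

$$\Big\|U_0\sum_{w\text{ bad}}v_w\Big\|\lesssim\beta^3. \tag{B.2}$$

*Step 2: the good outcomes form at most $m$ clusters.* If $w$ is good, a jump from $z_w$ has length at most $\beta$ with probability at least $1-\beta$. Suppose that $w$ and $w'$ are good and $\|z_w-z_{w'}\|>2\beta$. Let $v$ be the sum of the $v_{w''}$ with $\|z_{w''}-z_w\|\le\beta$. Then $z_w(v)\ge1-\beta$ and $z_{w'}(v)\le\beta$, so

$$\|z_w-z_{w'}\|\ge1-2\beta>4\beta .$$

Hence $\|z_w-z_{w'}\|\le2\beta$ is an equivalence relation on good outcomes.

Let $W_1,\dots,W_r$ be its classes. By (B.2) there is at least one. Choose a representative $\bar z_i\in\{z_w:w\in W_i\}$, and put $f_i=U_0\sum_{w\in W_i}v_w$. With probability at least $1-\beta$, a jump from $\bar z_i$ has an outcome that is bad or lies in $W_i$. By (B.1) and (B.2), it follows that $\bar z_i(f_i)\ge1-O(\beta)$.

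We also have $\sum_j\bar z_i(f_j)\le1$. The nonnegative matrix $(\bar z_i(f_j))$ is therefore strictly diagonally dominant, hence invertible. This shows that $r\le m$.

*Step 3: the projections.* Let $k=3k'$ and $M_i=\mathbb 1\otimes\big(\sum_{w\in W_i}M_w\big)\otimes\mathbb 1$, with the bad outcomes added to $M_1$. By (B.1) and (B.2),

$$N_i=\sum_{w\in W_i}(U_0v_w)z_w+O(\beta^3)=f_i\bar z_i+O(\beta).$$

Thus $N_i$ is within $O(\beta)$ of the rank-one projection $f_i\bar z_i/\bar z_i(f_i)$, which has bounded norm. Integrate the resolvent of $N_i$ over the circle $|z-1|=1/2$. The result is a real spectral projection $P_i$ of rank one, with $\|N_i-P_i\|=O(\beta)\le\delta$.

Its eigenvalue $\mu_i$ lies in $[1-\delta,1]$, and $N_i$ has norm at most $\delta$ on $\ker P_i$. Hence $P_i=\lim_n(N_i/\mu_i)^n$ is positive. Taking $u_i=P_ie$ gives the stated form. ∎

## C The algebra generated by a block

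Fix the data of Proposition B.3 and put $U=T^k=\sum_iN_i$. No constant in this appendix depends on $\delta$ or $k$.

### C.1 A second norm

Let $\mathcal I$ be the set of maps $\mathbb E(X)$, where $X$ is Hermitian on $k$ sites and has operator norm at most one. Let $\mathcal M\subset\mathrm{End}(V)$ be the unital algebra generated by $\mathcal I$. We use the following theorem of Procesi [16, Sec. 3].

> For $\nu=2^m$, there is an identity, valid for all real $m\times m$ matrices, that expresses $Z_1\cdots Z_{\nu+1}$ as a linear combination of products of at most $\nu$ of the $Z_j$. Its coefficients are fixed polynomials in traces of products of the $Z_j$.

Call a product of at most $\nu$ elements of $\mathcal I$ *short*, and count $I$ as the empty product. Short products span $\mathcal M$. Define

$$|Z|=\min\Big\{\sum_n|c_n|\ :\ Z=\sum_nc_nB_n,\ B_n\text{ short}\Big\}.$$

The minimum exists because the short products form a compact set.

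**Lemma C.1.** *Let $Z,Z'\in\mathcal M$.*

1. *We have $\|Z\|\le|Z|$ and $|ZZ'|\lesssim|Z|\,|Z'|$.*
2. *We have $\pm Z\le|Z|\sum_{a=0}^\nu U^a$.*
3. *If $\|Z\|\le1$, then $|Z^n|\lesssim(n+1)^m(1+|Z|)^m\|Z\|^{\max(n-m,0)}$ for all $n\ge0$.*
4. *If $\|Z-I\|\le1/2$, then $Z^{-1}\in\mathcal M$ and $|Z^{-1}|\lesssim(1+|Z|)^m$.*
5. *Each $P_i$ lies in $\mathcal M$, and $|P_i|\lesssim1$.*

*Proof.* (1) Products of elements of $\mathcal I$ are contractions, so their traces have modulus at most $m$. At most $\nu$ rounds of Procesi's identity reduce a product of two short products to short products, with bounded coefficients.

(2) This follows from (A.1).

(3) By (1), we may assume $n\ge m$. Let $z_1,\dots,z_m$ be the eigenvalues of $Z$. The remainder of $z^n$ modulo the characteristic polynomial is a real polynomial. By Newton's interpolation formula it equals

$$\sum_{j<m}h_{n-j}(z_1,\dots,z_{j+1})\prod_{i\le j}(z-z_i),$$

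where $h_l$ is the complete homogeneous symmetric polynomial of degree $l$. Now use $|h_{n-j}|\le\binom nj\|Z\|^{n-j}$ and (1).

(4) By Cayley–Hamilton, $Z^{-1}$ is a polynomial in $Z$ of degree below $m$. Its coefficients are bounded because all eigenvalues of $Z$ lie within $1/2$ of $1$.

(5) We have $P_i=\chi(N_i)/\chi(\mu_i)$, where $\chi$ is the characteristic polynomial of $N_i$ on $\ker P_i$. The roots of $\chi$ have modulus at most $\delta\le1/4$, while $\mu_i\ge3/4$. ∎

### C.2 Recurrence

Define the strength of the link between two phases by

$$\lambda_{ij}=\max\{|\varphi_iZu_j|:Z\in\mathcal M,\ |Z|\le1\}.$$

Taking $Z=I$ gives $\lambda_{ii}\ge1$. Taking products $ZP_jZ'$ gives $\lambda_{il}\gtrsim\lambda_{ij}\lambda_{jl}$. If $\lambda_{ij}>0$, a maximizer $Z_{ij}$ of suitable sign satisfies

$$u_i\varphi_j=\lambda_{ij}^{-1}P_iZ_{ij}P_j,\qquad|Z_{ij}|\le1. \tag{C.1}$$

**Lemma C.2.** *For all $i$ and $j$, we have $\lambda_{ji}\gtrsim\eta\,(\eta\lambda_{ij})^m$.*

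*Proof.* Assume $\lambda_{ij}>0$, and let $W=\frac1{\nu+1}\sum_{a=0}^\nu U^a$. By (C.1) and Lemma C.1, there is $\kappa\gtrsim\lambda_{ij}$ such that $R=\kappa u_i\varphi_j$ satisfies $0\le R\le W$.

Associate the map $R$ with the symbol $1$ and the map $W-R$ with the symbol $0$. Give a binary word the probability obtained by placing the corresponding product between $\rho$ and $e$. Since $\rho W=\rho$ and $We=e$, this defines a stationary process.

The probability of the symbol $1$ is $\pi=\kappa\rho(u_i)$. Since $\|u_i\|\ge\varphi_i(u_i)=1$, inequality (A.3) gives $\rho(u_i)\ge\eta/m$. Thus $\pi\gtrsim\eta\lambda_{ij}$.

The number of ones among $L=\lceil2/\pi\rceil$ consecutive symbols has mean $L\pi$, so its second moment is at least $L^2\pi^2$. The diagonal terms contribute $L\pi\le L^2\pi^2/2$. Hence two distinct positions both carry a one with probability at least $\pi^2/2$. In other words, for some $0\le n<L$,

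$$\kappa^2\rho(u_i)\,\varphi_jW^nu_i=\rho RW^nRe\ge\tfrac12\kappa^2\rho(u_i)^2 .$$

So $\varphi_jW^nu_i\ge\eta/(2m)$. Finally, Lemma C.1(3) gives $|W^n|\lesssim L^m\lesssim(\eta\lambda_{ij})^{-m}$. ∎

### C.3 The phases generate the algebra as an ideal

**Proposition C.3.** *Every $Z\in\mathcal M$ can be written as a finite sum*

$$Z=\sum_nc_n\,B_nP_{i_n}B_n',\qquad\sum_n|c_n|\le\eta^{-C}|Z|,$$

*where the $B_n$ and $B_n'$ are short products.*

*Proof.* Put $A=2m+5$. There are at most $m^2$ numbers $\lambda_{ij}$. Hence there is $\theta\in\{\eta^{A^l}:0\le l\le m^2\}$ such that none of them lies in $[\theta^A,\theta)$.

Write $i\sim j$ if $\lambda_{ij}\ge\theta$. This relation is reflexive. If $i\sim j\sim l$, then $\lambda_{il}\gtrsim\theta^2$. If $i\sim j$, then $\lambda_{ji}\gtrsim\theta^{2m+1}$ by Lemma C.2. For small $\eta$, both lower bounds exceed $\theta^A$. So $\sim$ is an equivalence relation, and $\lambda_{ij}<\theta^A$ whenever $i\not\sim j$.

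Let $D=I-U+\sum_iP_i$. Then $\|D-I\|\le m\delta\le1/4$, so $|D^{-1}|\lesssim1$. Moreover,

$$e=D^{-1}\sum_iu_i,\qquad\rho=\sum_j\rho(u_j)\,\varphi_jD^{-1}.$$

Pad each $X_\alpha$ on the right and each $Y_\alpha$ on the left with identities, so that they act on $k$ sites. This leaves (A.2) unchanged. Substituting for $e$ and $\rho$ gives $I=\sum_{i,j}H_{ij}$, where

$$H_{ij}=\rho(u_j)\sum_\alpha\sigma_\alpha^{-1}\,\mathbb E(X_\alpha)D^{-1}\,u_i\varphi_j\,D^{-1}\mathbb E(Y_\alpha). \tag{C.2}$$

These maps satisfy

$$\|H_{ij}\|\lesssim\eta^{-1},\qquad\|H_{ij}H_{i'j'}\|\lesssim\eta^{-2}\lambda_{ji'}.$$

For equivalence classes $a$ and $b$, put

$$H_{ab}=\sum_{i\in a,\ j\in b}H_{ij},\qquad L_a=\sum_bH_{ab},\qquad R_b=\sum_aH_{ab}.$$

Then $\sum_aL_a=\sum_bR_b=I$. Let $\approx$ denote equality up to $O(\theta^A\eta^{-3})$ in the norm $\|\cdot\|$. We have

$$R_aH_{a'b'}L_b\approx0\quad\text{unless }(a',b')=(a,b).$$

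Summing over $(a,b)$ gives $H_{a'b'}\approx R_{a'}H_{a'b'}L_{b'}$. Summing instead over $(a',b')$ gives $R_aL_b\approx R_aH_{ab}L_b$. Hence $H_{ab}\approx R_aL_b$. For $a\ne b$, the product $R_aL_b$ is a sum of terms $H_{a'a}H_{bb'}\approx0$.

Consequently $H=\sum_{i\sim j}H_{ij}$ satisfies $\|H-I\|\le1/2$ when $\eta$ is small. By (C.1) and (C.2), $H$ is a sum of boundedly many terms $Z'P_iZ''$, with $Z',Z''\in\mathcal M$ and $|Z'|\,|Z''|\lesssim1/(\eta\theta)$. In particular, Lemma C.1(4) gives $|H^{-1}|\le\eta^{-C}$.

Now write $Z=(ZH^{-1})H$, and expand the factors on each side of the $P_i$ into short products. ∎

## D Exact separability

*Proof of Theorem 2.3.* Put $t=\lceil\log(1/\eta)\rceil$, which we may assume is large. Apply Proposition B.3 with $\delta=t^{-2}$, so that $k\lesssim(s/\eta)t^C$. We will show that $U^{t^2+2\nu}\in\mathrm{Sep}$.

*Step 1: a separable approximation.* Decompose $U^t=F+G+Q$, where

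$$F=U^t-\sum_iN_i^t,\qquad G=\sum_i\mu_i^tP_i,\qquad Q=\sum_i(N_i-\mu_iP_i)^t .$$

The map $G$ is separable. The map $F$ is positive, because it is the sum of the products $N_{i_1}\cdots N_{i_t}$ whose indices are not all equal. Since $\|N_i^2-N_i\|\lesssim\delta$,

$$\|F\|=\|Fe\|=\Big\|\sum_i(N_i-N_i^t)e\Big\|\lesssim t\delta=1/t .$$

We also have $\|N_i-\mu_iP_i\|\lesssim\delta$ and $|N_i-\mu_iP_i|\lesssim1$.

Lemma C.1(3) first gives $|F|\lesssim t^m$. Applied again, it gives

$$|F^j|,\ |U^{tj}|\le t^C\quad(0\le j\le t),\qquad|F^t|,\ |Q|\le t^C(C/t)^{t-m}. \tag{D.1}$$

Multiply the telescoping identity

$$U^{t^2}=F^t+\sum_{j=0}^{t-1}F^j(G+Q)U^{t(t-1-j)}$$

by $U^\nu$ on both sides. The terms containing $G$ are separable. Among them we single out the one with $j=0$:

$$S_0=\sum_i\mu_i^t\,(U^\nu u_i)(\varphi_iU^b),\qquad b=t^2-t+\nu .$$

The terms not containing $G$ are bounded by (D.1). For large $t$ we obtain

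$$U^{t^2+2\nu}=S_0+S_1+Z,\qquad S_1\in\mathrm{Sep},\qquad|Z|\le t^{-t/2}\le\eta^{(\log t)/2}. \tag{D.2}$$

*Step 2: absorbing the error.* Let $B$ be a product of $l\le\nu$ elements of $\mathcal I$. By (A.1), $\pm BN_i^{\nu-l}\le U^\nu$. Applying this to $u_i$ gives

$$\pm Bu_i\le\mu_i^{-\nu}\,U^\nu u_i .$$

Similarly, if $B'$ is a product of $l'\le\nu$ elements of $\mathcal I$, then $\pm N_i^{b-l'}B'\le U^b$. Hence

$$\pm\varphi_iB'\le\mu_i^{-b}\,\varphi_iU^b .$$

Let $\kappa=\max_i\mu_i^{-(t^2+2\nu)}$. Since $\mu_i\ge1-t^{-2}$, we have $\kappa\lesssim1$. By (A.4),

$$\kappa S_0\pm BP_iB'\in\mathrm{Sep}$$

for every $i$ and all short products $B,B'$.

Expand $Z$ as in Proposition C.3. The exponent there depends only on $m$, so (D.2) gives $\kappa\sum_n|c_n|\le1$ for small $\eta$. Therefore

$$S_0+Z=\Big(1-\kappa\sum_n|c_n|\Big)S_0+\sum_n|c_n|\big(\kappa S_0+\operatorname{sgn}(c_n)B_nP_{i_n}B_n'\big)\in\mathrm{Sep}.$$

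Thus $T^\ell\in\mathrm{Sep}$ for $\ell=k(t^2+2\nu)\lesssim(s/\eta)t^C$. Carathéodory's theorem for cones, applied in the $m^2$-dimensional space $\mathrm{End}(V)$, reduces the number of terms to at most $m^2$. Each nonzero positive functional can be rescaled to a memory state. ∎

*Proof of Corollary 2.4.* For local observables $Y$ and $X$ on the two half-chains,

$$\omega(Y\otimes\mathbb 1^{\otimes\ell}\otimes X)=\sum_a\big(\rho\mathbb E(Y)u_a\big)\big(x_a\mathbb E(X)e\big).$$

Both factors are positive functionals. They are unchanged when identities are added at the far ends, so they extend to the half-chains. Normalizing them proves (1).

For (2), note that $\sum_au_a=T^\ell e=e$. Let the gap after $J_j$ have $\ell+g_j$ sites, and put $g_n=0$. Insert the decomposition of $T^\ell$ in every gap, and also next to $\rho$ and $e$. The marginal becomes

$$\sum_{a_0,\dots,a_n}\rho(u_{a_0})\bigotimes_{j=1}^n\psi^{(j)}_{a_{j-1}a_j},\qquad\psi^{(j)}_{ab}(X)=x_a\mathbb E(X)T^{g_j}u_b .$$

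Each $\psi^{(j)}_{ab}$ is positive, and $\sum_b\psi^{(j)}_{ab}(\mathbb 1)=1$. Take the numbers $\rho(u_a)$ as the initial distribution and the numbers $\psi^{(j)}_{ab}(\mathbb 1)$ as the transition probabilities. ∎

## E Optimality of the bound

*Proof of Theorem 2.5.* Let $\sigma^1,\sigma^2,\sigma^3$ be the Pauli matrices. For $0<q\le1/4$, put $K_0=\sqrt{1-3q}\,\mathbb 1$ and $K_j=\sqrt q\,\sigma^j$. With a qubit memory and sites $\mathbb C^4$, define

$$\mathbb E_q(X)(B)=\sum_{i,j=0}^3X_{ij}K_iBK_j,\qquad e=\mathbb 1,\qquad\rho=\tfrac12\operatorname{Tr}.$$

This generates a matrix product state of bond dimension two.

The transfer operator $T_q$ fixes $\mathbb 1$ and multiplies each $\sigma^j$ by $1-4q$. Hence $T_q^n=T_{q_n}$, where $1-4q_n=(1-4q)^n$. The four Kraus operators are linearly independent. By uniqueness of the minimal Stinespring dilation, there is an isometry $W_n:\mathbb C^4\to(\mathbb C^4)^{\otimes n}$ such that

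$$\mathbb E_q(X)=\mathbb E_{q_n}(W_n^\dagger XW_n)\quad\text{for every }X\text{ on }n\text{ sites}. \tag{E.1}$$

Choose $q$ so that $q_s=\eta$.

*Conditioning.* Consider the orthonormal observables

$$X_0=|0\rangle\langle0|,\qquad X_j=\frac{|0\rangle\langle j|+|j\rangle\langle0|}{\sqrt2}\quad(j=1,2,3).$$

They satisfy

$$\mathbb E_\eta(X_0)(B)=(1-3\eta)B,\qquad\mathbb E_\eta(X_j)(B)=\sqrt{\eta(1-3\eta)/2}\ (\sigma^jB+B\sigma^j).$$

By (E.1), the compression of $\Omega_s$ to the observables $W_sX_jW_s^\dagger$ is diagonal. It has one entry $(1-3\eta)^2$ and three entries $2\eta(1-3\eta)$. All four are at least $\eta$ when $\eta\le1/6$. Since the realization has dimension four, the state belongs to $\mathcal S(4,s,\eta)$.

*Entanglement.* By (E.1), the marginal on two blocks of $n$ sites separated by $\ell$ sites is, up to local isometries, the state

$$Y\otimes X\mapsto\rho\,\mathbb E_{q_n}(Y)\,T_q^\ell\,\mathbb E_{q_n}(X)\,e$$

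on $\mathbb C^4\otimes\mathbb C^4$. As $n\to\infty$, we have $q_n\to1/4$.

The map $T_{1/4}$ is completely depolarizing. Using uniqueness of the dilation again, we may identify $\mathbb C^4$ with two qubits so that

$$\mathbb E_{1/4}(X'\otimes Y')(B)=\tfrac12\operatorname{Tr}(Y'^{\mathsf T}B)\,X'.$$

Keep the second qubit of the left block and the first qubit of the right block. In the limit their state is

$$\lambda|\Phi\rangle\langle\Phi|+(1-\lambda)\mathbb 1/4,\qquad\lambda=(1-4\eta)^{\ell/s},$$

where $\Phi$ is maximally entangled. Its partial transpose has the eigenvalue $(1-3\lambda)/4$.

By convexity, $-\log(1-4\eta)\le6\eta\log3$ for $0\le\eta\le1/6$. So $\lambda>1/3$ whenever $\ell<s/(6\eta)$. For such $\ell$, the marginal is entangled for all large $n$. ∎

## F Non-translation-invariant states on a finite chain

*Proof of Theorem 2.6.* Let $a_1,\dots,a_4$ be rank-one qubit projections whose Bloch vectors form a regular tetrahedron, and let $\bar a_i$ be their complex conjugates. The $a_i$ are linearly independent, and

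$$\sum_ia_i=2\cdot\mathbb 1,\qquad\sum_ia_i\otimes\bar a_i=\mathbb 1+\tfrac13\sum_j\sigma^j\otimes\bar\sigma^j\ge\tfrac23\mathbb 1 .$$

On the two end sites we use a subspace $\mathbb C^2\oplus\mathbb C\subset\mathbb C^5$. For $0\le\zeta\le2^{-N}$, define

$$A_i=a_i\oplus1,\quad B_i=\bar a_i\oplus1\quad(i\le4),\qquad A_5=(-\zeta\mathbb 1)\oplus1,\quad B_5=(\zeta\mathbb 1)\oplus1 .$$

On the other sites we use the diagonal states $\tau_i=(\mathbb 1+|i\rangle\langle i|)/6$, for $1\le i\le5$. Let $\omega$ be the normalization of

$$\sum_{i=1}^5A_i\otimes\tau_i^{\otimes(N-2)}\otimes B_i .$$

*Positivity.* This operator is diagonal on the middle sites. For each basis word there, it reduces to $\sum_ic_iA_i\otimes B_i$ with all $c_i>0$. Moreover $c_5\le2^{N-2}c$, where $c=\min_{i\le4}c_i$.

The reduced operator has four diagonal blocks. On $\mathbb C^2\otimes\mathbb C^2$ it is at least $\frac23c-\zeta^2c_5>0$. On $\mathbb C^2\otimes\mathbb C$ it is at least $2c-\zeta c_5>0$. The other two blocks are sums of positive terms.

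*Conditioning.* The operator Schmidt rank across every cut is at most five. Up to normalization, each marginal on two adjacent sites is one of

$$\sum_i\operatorname{Tr}(B_i)\,A_i\otimes\tau_i,\qquad\sum_i\operatorname{Tr}(A_i)\operatorname{Tr}(B_i)\,\tau_i\otimes\tau_i,\qquad\sum_i\operatorname{Tr}(A_i)\,\tau_i\otimes B_i .$$

These expressions are continuous in $\zeta$ and do not otherwise depend on $N$. At $\zeta=0$ all the traces are positive, and each of the families $(A_i)$, $(B_i)$ and $(\tau_i)$ is linearly independent. So all three marginals have operator Schmidt rank five at $\zeta=0$.

By continuity, there are absolute constants $\zeta_0,\eta_0>0$ such that their fifth singular values are at least $\eta_0$ whenever $\zeta\le\zeta_0$. Choosing $\zeta=\min(\zeta_0,2^{-N})$ gives properties (1) and (2).

*Entanglement.* The marginal on the end sites is proportional to $\sum_iA_i\otimes B_i$. Project each end site onto its qubit subspace and take the partial transpose. The result is

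$$\sum_{i\le4}a_i\otimes a_i-\zeta^2\mathbb 1 .$$

Each $a_i\otimes a_i$ annihilates the singlet, so this operator has the eigenvalue $-\zeta^2<0$. The end sites are therefore entangled. ∎
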